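\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem,hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\dd}{\mathrm{d}}

\title{The Price of Local Regret in Non-convex Online Meta-Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Non-convex online meta-learning is commonly judged by local regret, which sums squared gradients of the average loss over a window of past tasks. With a window of the order of the horizon $T$, it can be made polylogarithmic. We show that this goal conflicts with learning new tasks. Let the tasks be i.i.d.\ with smooth losses in unrestricted dimension, and let the forward regret sum the squared gradients of the expected loss on a new task. In the worst case, every learner with polylogarithmic local regret has forward regret $\tilde\Omega(T)$, whatever its memory and computation. Conversely, the best forward regret, $\tilde\Theta(T^{1/3})$, forces local regret $\tilde\Omega(T)$. The best rate attainable for both is $\tilde\Theta(\sqrt T)$, and we determine the trade-off up to logarithms for all local regret budgets above $T^{3/7}$. In offline terms, $n$ samples can make the training and population gradients simultaneously as small as $\tilde\Theta(n^{-1/4})$ and no smaller, although either one can be made $O(n^{-1/3})$.
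\end{abstract}

\section{Introduction}

A meta-learner uses the tasks it has solved to prepare for tasks it has not seen. In MAML~\cite{maml} the preparation is an initialization from which one gradient step gives a good model. Online meta-learning~\cite{oml} updates this initialization as tasks arrive, and has logarithmic regret for strongly convex losses.

For non-convex losses, Zhuang et al.~\cite{zhuang} adopted the local regret of Hazan et al.~\cite{hazan} and proved a polylogarithmic bound for windows of length $\Theta(T)$. Local regret has since been varied and extended~\cite{aydore,hmc}, and Hallak~\cite{hallak} gave an example in which it is small while dynamic regret is linear. Since it is evaluated almost entirely on tasks already seen, it leaves open the question that motivates meta-learning: can a learner with such a guarantee also do well on the next task?

Stochastic convex optimization suggests that a careful choice of algorithm should suffice. There, empirical risk minimization and gradient descent can overfit~\cite{ssss,feldman,akl}, and one-pass SGD can underfit, but SGD with replacement is good on both the sample and the population~\cite{klms}. This holds even though accurate learners must memorize some of their data~\cite{attias}. For non-convex losses, variance reduction makes the population gradient $O(n^{-1/3})$ with $n$ samples~\cite{spider}. The lower bounds of Arjevani et al.~\cite{arjevani} count local oracle calls and concern the population gradient alone.

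We prove that in the non-convex case no choice of algorithm suffices. Section~\ref{sec:bg} recalls the framework, and Section~\ref{sec:prob} defines forward regret. Section~\ref{sec:main} gives a subsampling algorithm that trades one regret against the other, followed by our main result, a lower bound on this trade-off for all learners. Section~\ref{sec:conc} lists what remains open. We know of no earlier lower bound that forces every algorithm to choose between stationarity on its sample and on the population.

\textbf{Notation.} Vectors and tensor products carry Euclidean norms, and matrices and derivatives carry operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides logarithmic factors. We write $\E_\nu$ for the average over a task drawn from $\nu$. The symbol $o(1)$ tends to zero with growing window length $m$, uniformly in everything else.

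\section{Background}\label{sec:bg}

In round $t$ of online meta-learning, the learner holds $w_t\in\R^d$ and meets a task with training loss $f^{tr}_t$ and test loss $f^{ts}_t$. It adapts by a gradient step of size $\eta_0$ and pays $\ell_t(w_t)$, where
\[
\ell_t(w)=f^{ts}_t\big(w-\eta_0\nabla f^{tr}_t(w)\big).
\]
For a window $1\le m\le T$, with $\ell_i=0$ for $i\le0$, the local regret is
\[
\Reg_m(T)=\sum_{t=1}^T\|\nabla F_{t,m}(w_t)\|^2,\qquad F_{t,m}=\frac1m\sum_{i=0}^{m-1}\ell_{t-i}.
\]
Zhuang et al.\ assume that the task losses are bounded, Lipschitz, smooth and Hessian-Lipschitz on their domain. Then $\ell_t$ is bounded, Lipschitz and smooth~\cite[Lemma 1]{zhuang}. For $m=\Theta(T)$ and fixed hyperparameters, AdaGrad-Norm applied to $F_{t,m}$ achieves $\Reg_m(T)=O(\log^2T)$ with probability $0.9$~\cite[Theorem 1]{zhuang}.

\section{Problem Formulation}\label{sec:prob}

We consider the favorable case in which past and future tasks have the same distribution.

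\begin{assumption}\label{ass}
The losses $\ell_t:\R^d\to[0,\infty)$ are i.i.d.\ with law $P$. Each satisfies $\ell_t(0)\le1$, and its first three derivatives have norm at most $1$ everywhere.
\end{assumption}

Our upper bound does not use the third derivative. In our lower bound the training losses are constant, so $\ell_t=f_t^{ts}$ for every $\eta_0$.

Let $F=\E_P\ell$. The \emph{forward regret} is
\[
\Reg^+(T)=\sum_{t=1}^T\|\nabla F(w_t)\|^2 .
\]
It asks for the same local property as $\Reg_m$, but on unseen tasks. By smoothness, $\Reg^+(T)/2$ is a lower bound on the expected loss that one population gradient step from each $w_t$ would have saved.

A \emph{learner} is any measurable, possibly randomized, rule that computes $w_t$ from the entire functions $\ell_1,\dots,\ell_{t-1}$. This is the global oracle of Foster et al.~\cite{foster}, and it permits unlimited replay. Our lower bounds hold even if $w_t$ may also depend on $\ell_t$. The dimension is unrestricted. We write $\hat P_t$ for the empirical law of the first $t$ tasks, $\hat F_t=\E_{\hat P_t}\ell$, and
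\[
\gap_t=\|\nabla\hat F_t(w_t)-\nabla F(w_t)\| .
\]

\section{Algorithm \& Theoretical Guarantees}\label{sec:main}

\subsection{Training on a Fraction of the Window}

Algorithm~\ref{alg} runs the SPIDER estimator~\cite{spider} on a fraction $\gamma$ of the window. Sampling with replacement favors the past tasks, and sampling without replacement favors the future ones.

\begin{algorithm}[h]
\caption{Subsampled meta-learner, round $t$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\gamma\in(0,1]$ and the losses indexed by $I_t=\{i\ge1:t-m<i<t\}$.
\STATE Set $q=\lfloor(\gamma|I_t|/2)^{1/3}\rfloor$ and $x_0=0$. If $q=0$, return $w_t=0$.
\STATE Draw a list of $2q^3$ uniform indices from $I_t$, with or without replacement.
\FOR{$i=0,\dots,q^2-1$}
\STATE If $q$ divides $i$, let $\hat g_i$ be the mean of $\nabla\ell(x_i)$ over the next $q^2$ listed losses.
\STATE Otherwise, let $\hat g_i-\hat g_{i-1}$ be the mean of $\nabla\ell(x_i)-\nabla\ell(x_{i-1})$ over the next $q$.
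\STATE $x_{i+1}=x_i-\hat g_i/2$.
\ENDFOR
\STATE Return $w_t$ uniform in $\{x_0,\dots,x_{q^2-1}\}$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:upper}
Let Assumption~\ref{ass} hold, $m=\Theta(T)$, $T^{1/3}\le R\le T^{1/2}$ and $\gamma=T^{1/2}R^{-3/2}$. With replacement, Algorithm~\ref{alg} has $\E\Reg_m(T)=O(R)$ and $\E\Reg^+(T)=O(T^2/R^3)$. Without replacement, it has $\E\Reg^+(T)=O(R)$ and $\E\Reg_m(T)=O(T^2/R^3)$.
\end{thm}

The theorem rests on the next lemma, which combines the standard SPIDER analysis with a sample compression argument~\cite{lw}. All lemmas are proved in the Appendix.

\begin{lemma}\label{lm:spider}
Let $q\ge1$ and let $\bar F_t$ be the mean loss over $I_t$. Put $f=\bar F_t$ when sampling with replacement, and $f=F$ otherwise. Then
\[
\E\|\nabla f(w_t)\|^2\le5/q^2,\qquad \E\|\nabla\bar F_t(w_t)-\nabla F(w_t)\|^2\le4\gamma^2+1/|I_t| .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
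Put $a_t=(\gamma\min\{t,m\})^{-2/3}$. If $q\geq1$, then $q^{-2}$, $1/|I_t|$ and $m^{-2}$ are $O(a_t)$, and $\|\nabla F_{t,m}\|\le\|\nabla\bar F_t\|+1/m$. By Lemma~\ref{lm:spider}, round $t$ contributes $O(a_t)$ to the favored regret and $O(a_t+\gamma^2)$ to the other. The same holds if $q=0$, since then $a_t\ge c$. Finally, $\sum_ta_t\le4T(\gamma m)^{-2/3}=O(R)$ and $T\gamma^2=T^2/R^3\ge R$.
\end{proof}

\subsection{Regret Analysis for All Learners}

\begin{thm}\label{thm:lower}
Let $C\le m\le T$ and $1\le R\le\sqrt m/\log^3m$. For every learner and each implication below, there is a task distribution satisfying Assumption~\ref{ass} under which the implication holds with probability at least $0.9$:
\begin{align}
\Reg_m(T)\le R\quad&\Longrightarrow\quad\Reg^+(T)\ge\frac{c}{\log^8m}\min\Big\{\frac{m}{R^{2/3}},\frac{m^2}{R^3}\Big\},\label{eq:A}\\
\Reg^+(T)\le R\quad&\Longrightarrow\quad\Reg_m(T)\ge\frac{c}{\log^6m}\cdot\frac{m^2}{R^3}.\label{eq:B}
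\end{align}
\end{thm}

By Markov's inequality, the same trade-off binds guarantees in expectation. For $m=T$, Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following table. The last row ends at forward regret $T^{1/3}$, which cannot be improved because $\Reg_m(T)\le T$.
\begin{center}
\begin{tabular}{ll}
\hline
Local regret budget $R$ & Best worst-case forward regret\\
\hline
polylogarithmic & $\tilde\Omega(T)$\\
$R\le T^{3/7}$ & $\tilde\Omega(T/R^{2/3})$\\
$T^{3/7}\le R\le T^{1/2}$ & $\tilde\Theta(T^2/R^3)$\\
$T^{1/2}\le R\le T$ & $\tilde\Theta\big((T^2/R)^{1/3}\big)$\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:lower} follows from a statement about single iterates.

\begin{thm}\label{thm:point}
Let $m\ge C$, and let $h,k$ be integers with $2\le h\le k\le c\sqrt{m/\log m}$. For every learner there is a task distribution satisfying Assumption~\ref{ass} such that, with probability at least $0.9$, for all $t\in[m/2,m]$,
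\begin{align}
\|\nabla\hat F_t(w_t)\|\le\frac{c}{k\log m}\quad&\Longrightarrow\quad\gap_t\ge c\min\Big\{\frac{k^3}{hm},\frac{\sqrt{h/k}}{\log m}\Big\},\label{eq:pa}\\
\|\nabla F(w_t)\|\le\frac{c}{k\log m}\quad&\Longrightarrow\quad\gap_t\ge c\,\frac{k^3}{hm}.\label{eq:pb}
\end{align}
\end{thm}

For example, take $t=m=n$, $h=2$ and $k=\lceil2(n/\log n)^{1/4}\rceil$. By~\eqref{eq:pb}, the larger of the training and population gradients of any estimator from $n$ samples is $\tilde\Omega(n^{-1/4})$ in the worst case. Lemma~\ref{lm:spider} with $\gamma=n^{-1/4}$ matches this.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $k=\lfloor c'\sqrt{m/R}/\log m\rfloor$, with $c'$ so small that $k$ is allowed in Theorem~\ref{thm:point} and $4\sqrt{R/m}$ is below the threshold there. For $t\in[m/2,m]$ we have $F_{t,m}=(t/m)\hat F_t$.

If $\Reg_m(T)\le R$, at least $m/4$ of these rounds have $\|\nabla\hat F_t(w_t)\|\le4\sqrt{R/m}$. Choose $h=\max\{2,\lceil k^{7/3}m^{-2/3}\rceil\}\le k$. On those rounds,~\eqref{eq:pa} gives
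\[
m\gap_t^2\ge\frac{cm}{\log^2m}\min\Big\{\frac{k^3}{m},\Big(\frac{k^2}{m}\Big)^{1/3}\Big\}^2\ge\frac{c}{\log^8m}\min\Big\{\frac{m^2}{R^3},\frac m{R^{2/3}}\Big\}\ge64R .
\]
Hence $\|\nabla F(w_t)\|\ge\gap_t/2$, and summing proves~\eqref{eq:A}.

If $\Reg^+(T)\le R$, at least $m/4$ of the rounds have $\|\nabla F(w_t)\|\le2\sqrt{R/m}$. With $h=2$,~\eqref{eq:pb} gives $m\gap_t^2\ge cm^2/(R^3\log^6m)\ge64R$. Hence $\|\nabla F_{t,m}(w_t)\|\ge\gap_t/4$, which proves~\eqref{eq:B}.
\end{proof}

\subsection{The Hard Tasks}

The construction has three steps. First, the learner must find $k$ weak signals. Finding one leaves a trace on about $k^2$ tasks, and a task with a trace stops being informative about $h$ stages later. So about $k^3/h$ tasks end up marked. This follows the idea of interactive fingerprinting~\cite{hu,su}, although here there is no interaction and the learner sees each loss in full. Second, we stretch and fold the parameter space, as in a horseshoe map~\cite{smale}, so that functions with bounded derivatives can read tiny traces. Third, a periodic clock removes unwanted stationary points, and extra coordinates turn the marked fraction into a gradient gap. The clock is in the spirit of the path constructions of~\cite{hy,br}.

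Fix $m,k,h$ as in Theorem~\ref{thm:point}, and set
\[
\epsilon=1/k,\qquad N=100m^2,\qquad\Lambda=m^4,\qquad\iota=e^{-m^2}.
\]
Tasks have labels $z\in\{1,\dots,N\}$, and $P$ is uniform.

\paragraph{Step 1: scores.}
Call $v=(v_1,\dots,v_k)$, with $v_j\in\R^{d_j}$, \emph{admissible} if every $\|v_j\|\le5$. The dimensions $d_j$ are chosen in Lemma~\ref{lm:expose}. Define unit vectors, depending on $v$ but not on the task, by
\[
\psi_l=\tfrac16\Big(\Phi_{l-h},\,v_l,\,\sqrt{35-\|v_l\|^2}\Big),\qquad\Phi_j=\bigotimes_{1\le l<j}\psi_l^{\otimes\Lambda^{3(j-l)}}.
\]
Empty products equal $1$ and empty maxima equal $0$. This defines all objects with index $j\le1$ in the next paragraph as well.

For a real sequence $\theta$, put $|\theta|_j=\max_{1\le l<j}\Lambda^{j-l}|\theta_l|$. Let $\Gamma_j=\prod_{1\le l<j}(\Lambda^{l-j}\mathbb Z\cap[-10,10])$. Fix a smooth $\chi\ge0$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(x-i)^2=1$. For $\theta$ with entries in $[-10,10]$, define the unit vectors
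\[
D_j(\theta)=\Big(\prod_{1\le l<j}\chi\big(\Lambda^{j-l}(\theta_l-\kappa_l)\big)\Big)_{\kappa\in\Gamma_j},\qquad\Xi_j(\theta)=D_j(\theta)\otimes\Phi_j .
\]
The vector $D_j(\theta)$ is nonnegative and supported on $\{\kappa:|\kappa-\theta|_j<1\}$. Changing one factor at a time gives
\begin{equation}\label{eq:lip}
\|D_j(\theta)-D_j(\theta')\|\le Ck|\theta-\theta'|_j .
\end{equation}

Let $\mathcal E_j$ be the tensor space containing $\Xi_j$. As in the random rotation method~\cite{carmon}, draw independent uniformly random isometric embeddings
\[
U_j=(U_{j,0},\dots,U_{j,N}):\mathcal E_{j-h}^{\,N+1}\to\R^{d_j},\qquad j=1,\dots,k .
\]
The \emph{scores} $s_z=(s_{j,z})_{j\le k}$ of task $z$ are defined recursively by
\[
M_{j,z}=(\epsilon U_{j,0}+U_{j,z})\,\Pi_{j-h,z},\qquad g_{j,z}=M_{j,z}\,\Xi_{j-h}(s_z),\qquad s_{j,z}=\langle g_{j,z},v_j\rangle .
\]
Here $\Pi_{j,z}$ is the orthogonal projector on $\mathcal E_j$ supplied by the next lemma. It limits what a task reveals. Note that $\|M_{j,z}\|\le2$ and $|s_{j,z}|\le10$.

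\begin{lemma}\label{lm:proj}
The projectors can be chosen so that $\Pi_{j,z}$ depends only on $(M_{l,z})_{l<j}$ and, for all admissible $v$,
\[
\|(I-\Pi_{j,z})\Xi_j(s_z)\|\le\iota,\qquad\text{and}\qquad\|\Pi_{j,z}\Xi_j(\theta)\|\le\iota\ \text{ whenever }|\theta-s_z|_j\ge4 .
\]
\end{lemma}

Let $\clip(s)=\epsilon\,\omega(s/\epsilon)$, where $\omega$ is a fixed smooth odd function with $0\le\omega'\le1$ and $|\omega|\le11$ that is the identity on $[-10,10]$ and constant on $[12,\infty)$. The next lemma says that high scores require many marked tasks. The set $X_j$ consists of the tasks marked before stage $j$.

\begin{lemma}\label{lm:expose}
There are dimensions $d_j$, depending only on $m,k,h$, with the following property. Suppose that for each $t\le m$ an admissible $v$ is chosen from the labels and matrices $M_{j,z}$ of the first $t$ tasks, and from independent randomness. With probability at least $0.9$, for every $t\in[m/2,m]$ there are sets $X_1\subseteq\dots\subseteq X_{k+1}$ of labels of the first $t$ tasks, with $X_j=\emptyset$ for $j\le1$, such that for $\nu\in\{P,\hat P_t\}$:
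\begin{enumerate}[label=(\alph*)]
\item $\|\E_{\hat P_t}D_j(s_z)-\E_PD_j(s_z)\|\ge|X_j|/(2t)$ and $\hat P_t(X_j)=|X_j|/t$, for $j\le k+1$;
\item $1-\nu(X_{j-h+1})-o(1)\le\|\E_\nu g_{j,z}\|/\epsilon\le2$ for $1\le j\le k$;
\item $\E_\nu|s_{j,z}-\clip(s_{j,z})|\le20k/m$ for $1\le j\le k$;
\item $\sum_{j=1}^k\big(2\E_\nu\clip(s_{j,z})-\epsilon\|v_j\|^2\big)\le(h+1)\epsilon^3|X_{k+1}|+44\,\nu(X_{k+1})+o(1)$.
\end{enumerate}
\end{lemma}

\paragraph{Step 2: folding.}
The scores have very large derivatives in $v$. The following change of variables halves first derivatives and keeps the relevant region bounded.

\begin{lemma}\label{lm:fold}
There are absolute constants $c_0,C>0$ with the following property. For every $p$ there are $p'$ and a smooth family of diffeomorphisms $\Theta_r=(A_r,B_r)$ of $\R^p\times\R^{p'}$, $r\in[0,1]$, with $\Theta_0$ the identity, such that at all $(a,b,r)$ with $\|A_r(a,b)\|\le6$ and $\|B_r(a,b)\|\le c_0$:
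\begin{enumerate}[label=(\alph*)]
\item the point $(a,b)$, the first three derivatives of $\Theta$ in $(a,b,r)$, and the inverse Jacobian of $\Theta_r$ have norm at most $C$;
\item if $r=1$, then $\|(a,b)\|\le2$ and the Jacobian of $A_1$ has norm at most $1/2$.
\end{enumerate}
\end{lemma}

Let $J=\lceil C\log m\rceil$ and $K=k(J+2)+1$. A vector $y$ has $k$ signal blocks, of dimensions $d_j$, and $kJ$ scratch blocks. For a clock value $\tau\in[0,K]$ we define a decoded vector $x(y,\tau)$ of the same shape, starting from $x(y,0)=y$. We also define switches $\alpha_j(\tau)$ and $\beta_j(\tau)$, starting from $0$.

Each unit interval of the clock is one step. In it one quantity rises from $0$ to $1$ along a fixed smooth nondecreasing ramp that is constant near both ends. Initially no block is \emph{active}. Stage $j=1,\dots,k$ consists of the following steps.
\begin{itemize}
\item One \emph{learning step}. The $j$th signal block becomes active, and $\alpha_j$ rises.
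\item $J$ \emph{folding steps}. In such a step, starting at time $\tau_0$, write $y=(a,b,y')$, where $a$ collects the active blocks and $b$ is a new scratch block of the dimension given by Lemma~\ref{lm:fold}. As $r$ rises, set $x(y,\tau)=x((\Theta_r(a,b),y'),\tau_0)$. Then $b$ becomes active.
\item One \emph{clipping step}, in which $\beta_j$ rises.
\end{itemize}
In the last step, $\alpha_{k+1}$ rises. The map $x(\cdot,\tau)$ changes only in folding steps and is the same for all tasks. From now on $v_j$ and $b_i$ denote the signal and scratch blocks of $x(y,\tau)$. Put
\[
Q=\sum_j(\|v_j\|^2-16)_+^4+\sum_i\|b_i\|^2/c_0^2 .
\]
Where $Q\le1$, the tuple $v$ is admissible.

\paragraph{Step 3: the losses.}
Let $\lambda_j=\sqrt\epsilon/50$ for $j\le k$ and $\lambda_{k+1}=1/50$. The vector $\mathbf D_z=(\alpha_j\lambda_jD_j(s_z))_{j=1}^{k+1}$ has norm at most $1/32$. Let $u=(u_j)$ be a variable of the same shape. Fix a smooth nonincreasing $\zeta$ with $|\zeta'|\le2$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$. Define
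\[
V_z=100+\zeta(\|u\|^2)\langle u,\mathbf D_z\rangle+\sum_{j=1}^k\Big[2\alpha_j\big((1-\beta_j)s_{j,z}+\beta_j\clip(s_{j,z})\big)-\epsilon\|v_j\|^2-\frac{\epsilon\alpha_j^2}4\Big].
\]
Let $G_z=\zeta(Q)V_z$, with $G_z=0$ where $Q\ge1$. At any time at most one index has $\alpha_j>0$ and $\beta_j<1$. Hence $1\le V_z\le200$ where $Q\le1$.

Extend $x$ and $G_z$ to $\tau\in[-K,2K]$, constant in $\tau$ on each added interval. Let $\varphi(\tau)$ rise from $0$ to $1$ on $[-K,0]$, equal $1$ on $[0,K]$, and fall to $0$ on $[K,2K]$, using the same ramp stretched by the factor $K$. Put $\delta=1/(48K)$, and define $\Omega$ by $\Omega(0)=0$ and
\[
\Omega'=-\delta+\varphi'\cdot\begin{cases}100-1/16,&\tau\le0,\\100-1/8,&\tau>0.\end{cases}
\]
The integral of $\Omega'$ over $[-K,2K]$ is zero, and $\varphi$ vanishes near both ends. So the function
\begin{equation}\label{eq:f}
f_z(y,u,\tau)=\Omega(\tau)-\varphi(\tau)G_z(y,u,\tau)+\mu\delta\sqrt{1+\|y\|^2}+\sqrt{1+\|u\|^2}
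\end{equation}
extends to all $\tau\in\R$ with period $3K$. Here $\mu\in(0,1/10)$ is a small absolute constant chosen below.

\begin{lemma}\label{lm:reg}
For a suitable constant in $J$, the function $G_z$ and the first three derivatives of $G_z$ and $f_z$ are bounded by $C$. Moreover, $f_z\ge-C$, $f_z(0)\le C$, and $G_z=0$ for $\|y\|\ge C\sqrt k$. The constant $C$ does not depend on $\mu$.
\end{lemma}

Thus the losses $\ell=(f_z+C)/(2C)$, with parameter $w=(y,u,\tau)$, satisfy Assumption~\ref{ass}.

\begin{proof}[Proof of Theorem~\ref{thm:point}]
Normalization changes only constants, so we work with $f_z$. This function is determined by the matrices $(M_{j,z})_j$. Decode $v$ from $w_t$, using $v=0$ if $Q>1$, and apply Lemma~\ref{lm:expose}. By averaging, we can fix $U_1,\dots,U_k$ so that the event of that lemma has probability at least $0.9$. We argue on this event.

Fix $t\in[m/2,m]$ and $\nu\in\{P,\hat P_t\}$. A subscript $\nu$ denotes the average over $z\sim\nu$. Suppose that
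\[
\|\nabla f_\nu(w_t)\|\le\mu^2\delta,
\]
where the right side is of order $1/(k\log m)$. Since $\|\nabla_uG_z\|\le5/32$, the $u$-component of this inequality forces $\|u\|<1/2$. In that region,
\begin{equation}\label{eq:u}
\nabla_uf_z=\frac{u}{\sqrt{1+\|u\|^2}}-\varphi\,\zeta(Q)\,\mathbf D_z .
\end{equation}
By Lemma~\ref{lm:expose}(a), therefore,
\begin{equation}\label{eq:gap}
\gap_t\ge\varphi\,\zeta(Q)\Big(\sum_{j=1}^{k+1}\alpha_j^2\lambda_j^2\,\frac{|X_j|^2}{4t^2}\Big)^{1/2}.
\end{equation}
We consider the three parts of the period in turn.

\emph{First, let $\tau\in[-K,0]$.} Here $x=y$ and all switches are zero, so $G_\nu$ is nonincreasing along rays from $y=0$. Thus $\langle\nabla_yf_\nu,y\rangle\ge\mu\delta\|y\|^2/\sqrt{1+\|y\|^2}$, which gives $\|y\|\le2\mu$. For small $\mu$ it follows that $G_\nu\ge100-1/16$. Then
\[
\partial_\tau f_\nu=-\delta+\varphi'\,(100-1/16-G_\nu)\le-\delta,
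\]
a contradiction.

\emph{Second, let $\tau\in[0,K]$.} From~\eqref{eq:f},
\begin{equation}\label{eq:mid}
\partial_\tau G_\nu\le-\delta/2,\qquad\|\nabla_yG_\nu\|\le2\mu\delta .
\end{equation}
In particular $Q<1$.

In a folding step, $G_\nu$ depends on $\tau$ only through $\Theta_r$. Lemma~\ref{lm:fold}(a) applies where $Q\le1$, as checked in Appendix~\ref{app:reg}, and gives $|\partial_\tau G_\nu|\le C\|\nabla_yG_\nu\|$. This contradicts~\eqref{eq:mid} for small $\mu$. In a clipping step, Lemma~\ref{lm:expose}(c) gives $|\partial_\tau G_\nu|\le Ck/m<\delta/2$ by the upper bound on $k$, again a contradiction.

In the remaining steps some $\alpha_j$ rises. The term containing $u$ contributes $\zeta(Q)\alpha_j'\lambda_j\langle u_j,\E_\nu D_j(s_z)\rangle$ to $\partial_\tau G_\nu$. By~\eqref{eq:u}, $u_j$ is within $2\mu^2\delta$ of a nonnegative multiple of $\E_\nu D_j(s_z)$. So this contribution is at least $-C\mu^2\delta$, which rules out $j=k+1$.

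Consider then the learning step of a stage $j\le k$. The block $v_j$ has not been folded, so it is a block of $y$, and it enters $V_z$ only through the $j$th summand. With $\bar g=\E_\nu g_{j,z}/\epsilon$, the average of that summand is
\[
-\epsilon\|v_j-\alpha_j\bar g\|^2+\epsilon\alpha_j^2\big(\|\bar g\|^2-\tfrac14\big).
\]
Advance $\tau$ at unit speed and move $v_j$ with the bounded velocity $\alpha_j'\,\big(\bar g-(v_j-\alpha_j\bar g)\big)$. Along this direction $\|v_j-\alpha_j\bar g\|$ does not increase. Since $\|\bar g\|\le2$, the velocity has nonpositive inner product with $v_j$ when $\|v_j\|\ge4$, so $Q$ does not increase either. As $V_\nu>0$, we obtain
\[
\partial_\tau G_\nu\ge2\zeta(Q)\,\epsilon\,\alpha_j\alpha_j'\big(\|\bar g\|^2-\tfrac14\big)-C\|\nabla_yG_\nu\|-C\mu^2\delta .
\]
For small $\mu$, comparison with~\eqref{eq:mid} shows that $\|\bar g\|<1/2$ and $\zeta(Q)\ge c\delta/\epsilon\ge c/\log m$. By Lemma~\ref{lm:expose}(b), $\nu(X_{j-h+1})\ge1/3$. This is impossible for $\nu=P$, because $P(X_{j-h+1})\le m/N$. For $\nu=\hat P_t$, it shows that $j-h+1\ge2$, and that the $h-1$ indices $l=j-h+1,\dots,j-1$ have $|X_l|\ge t/3$ and $\alpha_l=1$. Then~\eqref{eq:gap} gives $\gap_t\ge c\sqrt{h/k}/\log m$, as required in~\eqref{eq:pa}.

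\emph{Finally, let $\tau\in[K,2K]$.} Now
\[
\partial_\tau f_\nu=-\delta+|\varphi'|\,(G_\nu-100+1/8),
\]
so the last product is at least $\delta/2$. Hence $G_\nu>100-1/8$, which gives $\zeta(Q)\ge1/4$ and $V_\nu>100-1/8$. Also $|\varphi'|\ge c/K$. Since $\varphi\geq0$ satisfies $\varphi'^2\le2\varphi\sup|\varphi''|\le C\varphi/K^2$, we have $\varphi\ge c$.

All switches equal $1$ here. The terms $\epsilon\alpha_j^2/4$ sum to $1/4$, and the term containing $u$ is at most $1/32$. Lemma~\ref{lm:expose}(d) therefore yields
\[
(h+1)\epsilon^3|X_{k+1}|+44\,\nu(X_{k+1})\ge1/16 .
\]
Thus $|X_{k+1}|\ge ck^3/h$ if $\nu=P$, and $|X_{k+1}|\ge c\min\{k^3/h,m\}$ if $\nu=\hat P_t$. The last term of~\eqref{eq:gap} gives $\gap_t\ge c|X_{k+1}|/m$. This proves~\eqref{eq:pa} and~\eqref{eq:pb}.
\end{proof}

\paragraph{Consequence for AdaGrad-Norm.}
The only unbounded terms in~\eqref{eq:f} are the last two. The gradient in $y$ is a positive multiple of $y$ for $\|y\|>C\sqrt k$, and the gradient in $u$ is a positive multiple of $u$ for $\|u\|>1$. AdaGrad-Norm with parameter $\eta$ takes steps of length at most $\eta$. Started at $0$ with exact gradients, it therefore stays in the convex set $\{\|y\|\le C\sqrt k+\eta,\ \|u\|\le1+\eta\}$. On this set the losses are bounded by $C(1+\eta)$, so the assumptions of~\cite{zhuang} hold. For $m=T$, their bound $O(\log^2T)$ and~\eqref{eq:A} show that this algorithm has forward regret $\Omega(T/\log^{10}T)$ with probability at least $0.8$ on some i.i.d.\ tasks.

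\section{Conclusion}\label{sec:conc}

Under smoothness assumptions alone, driving local regret below $\sqrt T$ with a window of order $T$ has an unavoidable cost on new tasks. At polylogarithmic local regret, almost no guarantee on new tasks remains. A theory that connects the two must restrict the dimension or the structure of the model.

Two questions are left open. For budgets between polylogarithmic and $T^{3/7}$, our upper and lower bounds do not match. Also, our dimension is doubly exponential in a power of $m$. Some growth is necessary, since gradients converge uniformly on bounded sets at rate $\tilde O(\sqrt{d/m})$~\cite{mbm}, but we do not know whether polynomial dimension suffices.

\begin{thebibliography}{99}\small
\bibitem{maml} C. Finn, P. Abbeel, S. Levine. Model-agnostic meta-learning for fast adaptation of deep networks. ICML, 2017.
\bibitem{oml} C. Finn, A. Rajeswaran, S. Kakade, S. Levine. Online meta-learning. ICML, 2019.
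\bibitem{zhuang} Z. Zhuang, Y. Wang, K. Yu, S. Lu. No-regret non-convex online meta-learning. arXiv:1910.10196, 2019.
\bibitem{hazan} E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. ICML, 2017.
\bibitem{aydore} S. Aydore, T. Zhu, D. Foster. Dynamic local regret for non-convex online forecasting. NeurIPS, 2019.
\bibitem{hmc} N. Hallak, P. Mertikopoulos, V. Cevher. Regret minimization in stochastic non-convex learning via a proximal-gradient approach. ICML, 2021.
\bibitem{hallak} N. Hallak. A stationarity-based regret framework for time-varying nonconvex composite optimization. arXiv:2611.27218, 2026.
\bibitem{ssss} S. Shalev-Shwartz, O. Shamir, N. Srebro, K. Sridharan. Stochastic convex optimization. COLT, 2009.
\bibitem{feldman} V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. NeurIPS, 2016.
\bibitem{akl} I. Amir, T. Koren, R. Livni. SGD generalizes better than GD (and regularization doesn't help). COLT, 2021.
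\bibitem{klms} T. Koren, R. Livni, Y. Mansour, U. Sherman. Benign underfitting of stochastic gradient descent. NeurIPS, 2022.
\bibitem{attias} I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, D. M. Roy. Information complexity of stochastic convex optimization: applications to generalization, memorization, and tracing. ICML, 2024.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS, 2018.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. Mathematical Programming, 2023.
\bibitem{foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. COLT, 2019.
\bibitem{lw} N. Littlestone, M. Warmuth. Relating data compression and learnability. Manuscript, 1986.
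\bibitem{hu} M. Hardt, J. Ullman. Preventing false discovery in interactive data analysis is hard. FOCS, 2014.
\bibitem{su} T. Steinke, J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. COLT, 2015.
\bibitem{smale} S. Smale. Differentiable dynamical systems. Bulletin of the AMS, 1967.
\bibitem{hy} P. Hub\'a\v cek, E. Yogev. Hardness of continuous local search: query complexity and cryptographic lower bounds. SODA, 2017.
\bibitem{br} Y. Babichenko, A. Rubinstein. Settling the complexity of Nash equilibrium in congestion games. STOC, 2021.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. Mathematical Programming, 2020.
\bibitem{mbm} S. Mei, Y. Bai, A. Montanari. The landscape of empirical risk for nonconvex losses. Annals of Statistics, 2018.
\bibitem{schumacher} B. Schumacher. Quantum coding. Physical Review A, 1995.
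\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lm:spider}}

Without replacement, the listed losses are i.i.d.\ with mean $F$. With replacement, they are i.i.d.\ with mean $\bar F_t$ conditionally on the tasks. In either case the errors of $\hat g_i$ form a martingale between restarts, so
\[
\E\|\hat g_i-\nabla f(x_i)\|^2\le\frac1{q^2}+\frac1{4q}\sum_{l=q\lfloor i/q\rfloor}^{i-1}\E\|\hat g_l\|^2 .
\]
The sum of these errors over $i$ is at most $1+\frac14\sum_i\E\|\hat g_i\|^2$. Smoothness gives
\[
f(x_{i+1})\le f(x_i)-\tfrac14\|\nabla f(x_i)\|^2-\tfrac18\|\hat g_i\|^2+\tfrac14\|\hat g_i-\nabla f(x_i)\|^2 .
\]
Summing, and using $f\ge0$ and $f(0)\le1$, gives $\sum_i\E\|\nabla f(x_i)\|^2\le5$.

For the second claim, condition on the list, the listed losses and $w_t$. The listed indices contribute a vector of norm at most $2\gamma$ to $\nabla\bar F_t(w_t)-\nabla F(w_t)$. The other indices contribute independent centered vectors with total second moment at most $1/|I_t|$. \qed

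\subsection{Proof of Lemma~\ref{lm:proj}}

We use typical subspaces of tensor powers,...as in~\cite{schumacher}. For $j\le1$ take the identity. Otherwise fix $z$ and $\kappa\in\Gamma_j$. For $l<j$, let $\tilde s_l=\langle M_{l,z}\Xi_{l-h}(\kappa),v_l\rangle$ be the score computed with $\kappa$ in place of the earlier scores. By~\eqref{eq:lip},
\[
|\tilde s_l-s_{l,z}|\le Ck|\kappa-s_z|_{l-h}\le Ck\Lambda^{l-h-j}|\kappa-s_z|_j .
\]
Therefore
\begin{equation}\label{eq:plug}
|\tilde s-s_z|_j\le Ck\Lambda^{-h}|\kappa-s_z|_j\le\tfrac1{10}|\kappa-s_z|_j .
\end{equation}

The number $\tilde s_l$ is bilinear in $\Phi_{l-h}$ and $v_l$. Hence $\tilde s_l=\langle\psi_l,O_l\psi_l\rangle$ for a symmetric matrix $O_l$ of norm at most $36$ that depends only on $M_{l,z}$ and $\kappa$. Let $n_l=\Lambda^{3(j-l)}$. On the space containing $\psi_l^{\otimes n_l}$, let $\bar O_l$ be the average of the $n_l$ operators that apply $O_l$ to one factor. Let $\Pi^\kappa$ be the tensor product, over $l<j$, of the spectral projectors of $\bar O_l$ onto $[\kappa_l-2\Lambda^{l-j},\kappa_l+2\Lambda^{l-j}]$.

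Expand $\psi_l$ in an eigenbasis of $O_l$. This shows that the spectral distribution of $\bar O_l$ in the vector $\psi_l^{\otimes n_l}$ is the law of an average of $n_l$ i.i.d.\ variables in $[-36,36]$ with mean $\tilde s_l$. By Hoeffding's inequality, a deviation above $\Lambda^{l-j}/2$ has probability at most $2e^{-c\Lambda}$.

If $|\kappa-s_z|_j\le1$, then $|\tilde s-\kappa|_j\le1.1$ by~\eqref{eq:plug}, and so $\|(I-\Pi^\kappa)\Phi_j\|^2\le2ke^{-c\Lambda}\le\iota^2$. If $|\kappa-s_z|_j\ge3$, then $|\tilde s-\kappa|_j\ge2.7$, and so $\|\Pi^\kappa\Phi_j\|^2\le\iota^2$. Set $\Pi_{j,z}=\bigoplus_{\kappa\in\Gamma_j}\Pi^\kappa$. Both claims follow because $D_j(\theta)$ is a unit vector supported on $\{|\kappa-\theta|_j<1\}$. \qed

\subsection{Proof of Lemma~\ref{lm:expose}}

\emph{What the learner can find.}
With probability at least $0.99$ the first $m$ labels are distinct. Condition on such labels, fix $t$, and let $S$ be the set of the first $t$. Define the subspace
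\[
\mathcal V_j=\Big\{(a_0,\dots,a_N):\ a_i\in\operatorname{range}\Pi_{j-h,i}\text{ for }i\in S,\ \ a_z=0\text{ for other }z\ge1,\ \ a_0=\epsilon\sum_{i\in S}a_i\Big\}.
\]
It is determined by the observed matrices of stages before $j$, which are independent of $U_j$. Given those, observing $(M_{j,i})_{i\in S}$ is equivalent to observing $U_j$ on $\mathcal V_j$. By Lemma~\ref{lm:proj}, the later observed matrices depend on $U_j$ only through this restriction.

So, given all observations, $U_j$ embeds $\mathcal V_j^\perp$ uniformly into $(U_j\mathcal V_j)^\perp$. Writing $p_j=(N+1)\dim\mathcal E_{j-h}$, we get
\[
\E\operatorname{dist}(U_j^\top v_j,\mathcal V_j)^2\le\frac{25\,p_j}{d_j-p_j}.
\]
The number $p_j$ depends only on earlier dimensions. Choose $d_j=p_j+\lceil500\,mk\,p_j/\iota^2\rceil$ in increasing order of $j$. By Markov's inequality and a union bound, with probability at least $0.95$,
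\begin{equation}\label{eq:span}
\operatorname{dist}(U_j^\top v_j,\mathcal V_j)\le\iota\qquad\text{for all }j\le k\text{ and }t\le m .
\end{equation}
The rest of the proof is deterministic.

\emph{Marked tasks.}
Fix a label $z^*\notin S$, write $s^*=s_{z^*}$, and let $\rho_{j,z}=|s_z-s^*|_j$. Then $\rho_{j,z}=0$ for $j\le1$, and
\begin{equation}\label{eq:rho}
\rho_{j+1,z}=\Lambda\max\{\rho_{j,z},\,|s_{j,z}-s_j^*|\}\qquad(1\le j\le k).
\end{equation}
Define $X_j=\{i\in S:\rho_{j,i}\ge4\}$. These sets increase with $j$.

At a fixed stage $j$, let $\xi_z=\langle U_{j,z}\Xi_{j-h}(s^*),v_j\rangle$ for $z=0,\dots,N$. Bessel's inequality gives $\sum_z\xi_z^2\le\|v_j\|^2$. For every label $z$, we also have
\begin{align}
|s_{j,z}-\epsilon\xi_0-\xi_z|&\le C(k\rho_{j,z}+\iota),\label{eq:x1}\\
|\xi_z|&\le C\iota\quad\text{if }z\notin S\text{ or }z\in X_{j-h},\label{eq:x2}\\
\Big|\xi_0-\epsilon\sum_{i\in S}\xi_i\Big|&\le(m+1)\iota .\label{eq:x3}
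\end{align}
Here~\eqref{eq:x1} follows from~\eqref{eq:lip} and the first part of Lemma~\ref{lm:proj}. For the other two, use~\eqref{eq:span} to replace $U_j^\top v_j$ by a point $(a_z)$ of $\mathcal V_j$, which changes each $\xi_z$ by at most $\iota$. This gives~\eqref{eq:x3}, and~\eqref{eq:x2} for $z\notin S$. For $z\in X_{j-h}$, the second part of Lemma~\ref{lm:proj} gives $|\langle\Xi_{j-h}(s^*),a_z\rangle|\le\iota\|a_z\|\le6\iota$.

For $z\notin S$, apply~\eqref{eq:x1} and~\eqref{eq:x2} to both $z$ and $z^*$. With~\eqref{eq:rho}, this gives $\rho_{j+1,z}\le Ck\Lambda(\rho_{j,z}+\iota)$. Since $k\le\sqrt m$,
\begin{equation}\label{eq:out}
\rho_{k+1,z}\le(Ck\Lambda)^{k+1}\iota\le1/\Lambda\qquad\text{for }z\notin S .
\end{equation}
Consequently, for $1\le j\le k$ and every label $z\notin X_{j+1}$, observed or not,
\begin{equation}\label{eq:fresh}
\rho_{j,z}\le4/\Lambda,\qquad|s_{j,z}-s^*_j|\le4/\Lambda,\qquad|\xi_z|\le Ck/\Lambda .
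\end{equation}
The last bound uses~\eqref{eq:x1} and $|s_j^*-\epsilon\xi_0|\le C\iota$.

\emph{Part (a).}
Take inner products with $D_j(s^*)$. For $z\in X_j$ the supports are disjoint, so the average over $S$ is at most $1-|X_j|/t$. By~\eqref{eq:lip} and~\eqref{eq:out}, the average outside $S$ is at least $1-Ck/\Lambda$. The norm in (a) is thus at least $(1-t/N)(|X_j|/t-Ck/\Lambda)$. This is at least $|X_j|/(2t)$ whenever $X_j\ne\emptyset$. The formula for $\hat P_t(X_j)$ holds because the labels are distinct.

\emph{Part (b).}
The measure $\nu$ is uniform on $n_\nu\ge m/2\ge k^2$ labels. Put $e_z=\Pi_{j-h,z}\Xi_{j-h}(s_z)$, so that $g_{j,z}=\epsilon U_{j,0}e_z+U_{j,z}e_z$ and $\|e_z\|\le1$. By orthogonality,
\[
\epsilon^2\|\E_\nu e_z\|^2\le\|\E_\nu g_{j,z}\|^2\le\epsilon^2+1/n_\nu\le2\epsilon^2 .
\]
By Lemma~\ref{lm:proj}, $\langle e_z,\Xi_{j-h}(s^*)\rangle\ge\langle D_{j-h}(s_z),D_{j-h}(s^*)\rangle-\iota$. The right side is always at least $-\iota$. For $z\notin X_{j-h+1}$ it is $1-o(1)$, by~\eqref{eq:lip} and~\eqref{eq:fresh}, or trivially if $j-h\le1$. Averaging proves the lower bound.

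\emph{Part (c).}
Write $s_{j,z}=\epsilon\langle U_{j,0}e_z,v_j\rangle+r_z$. The first term has absolute value at most $5\epsilon$, and $\sum_zr_z^2\le25$. If clipping changes $s_{j,z}$, then $|r_z|>5\epsilon$, and the change is at most $|s_{j,z}|\le2|r_z|\le2r_z^2/(5\epsilon)$. The average change is at most $10/(\epsilon n_\nu)\le20k/m$.

\emph{Part (d).}
Let $N_j=|X_{j+1}\setminus X_{j-h}|$. In~\eqref{eq:x3}, bound the terms in $X_{j-h}$ by~\eqref{eq:x2}, those outside $X_{j+1}$ by~\eqref{eq:fresh}, and the remaining $N_j$ terms by Cauchy--Schwarz. This gives
\[
s_j^*\le\epsilon^2\sqrt{N_j}\,\|v_j\|+Cmk/\Lambda,\qquad\text{hence}\qquad2s_j^*-\epsilon\|v_j\|^2\le\epsilon^3N_j+Cmk/\Lambda .
\]
Each element of $X_{k+1}$ is counted by at most $h+1$ of the numbers $N_j$, and $mk^2/\Lambda=o(1)$. So
\[
\sum_{j=1}^k\big(2s_j^*-\epsilon\|v_j\|^2\big)\le(h+1)\epsilon^3|X_{k+1}|+o(1).
\]
Finally, $|s_j^*|\le5\epsilon+C\iota$, so $\clip(s_j^*)=s_j^*$. The quantity $2\sum_j|\clip(s_{j,z})-s_j^*|$ is at most $8k/\Lambda$ for $z\notin X_{k+1}$ by~\eqref{eq:fresh}, and at most $44$ for every $z$. \qed

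\subsection{Proof of Lemma~\ref{lm:fold}}

Write $\dd$ for a Jacobian. Let $\phi(a)=(1,a)/\sqrt{1+\|a\|^2}$, with coordinates indexed from $0$, and let $W(a)=\phi(a)^{\otimes n_0}$ with $n_0=64\cdot37^2$. Then $\|W\|=1$, and the derivatives of $W$ of each fixed order are bounded independently of $p$. Since $\phi$ is a unit vector,
\[
\dd W^\top\dd W=n_0\,\dd\phi^\top\dd\phi\succeq n_0(1+\|a\|^2)^{-2}I .
\]
So the left inverse $\dd W^+=(\dd W^\top\dd W)^{-1}\dd W^\top$ has norm at most $1/8$ for $\|a\|\le6$.

Let $p'=(p+1)^{n_0}$ and $\mathcal M=W(\{\|a\|\le6\})$. For a tensor $b$ near $\mathcal M$, set
\[
H_0(b)=\frac{(b_{0\dots0i})_{i=1}^p}{b_{0\dots0}},\qquad H(b)=H_0(b)+\dd W(H_0(b))^+\big(b-W(H_0(b))\big).
\]
Then $H_0(W(a))=H(W(a))=a$, and differentiating gives $\dd H(W(a))=\dd W(a)^+$.

On $\mathcal M$ the denominator is at least $37^{-n_0/2}$. Multiply $H$ by fixed smooth cutoffs in $b_{0\dots0}$ and $\|b\|^2$. Choose them to equal $1$ within a constant distance of $\mathcal M$, and to vanish unless $b_{0\dots0}\ge c$ and $\|b\|\le3$. On their support $H_0$ is bounded, so the singular values of $\dd W(H_0)$ are bounded below. Thus $H$ becomes a smooth map on $\R^{p'}$ which, together with its first three derivatives, is bounded independently of $p$. In particular, there is an absolute $c_0\le1/10$ such that $\|\dd H\|\le1/4$ within distance $c_0$ of $\mathcal M$.

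Define
\[
A_r(a,b)=(1-0.9r)\,a+rH(b),\qquad B_r(a,b)=b-rW(A_r(a,b)).
\]
The inverse is $b=B_r+rW(A_r)$, $a=(A_r-rH(b))/(1-0.9r)$. These formulas prove (a). For $r=1$, the point $b=W(A_1)+B_1$ is within $c_0$ of $\mathcal M$. Hence $\|b\|\le1.1$ and $\|a\|=10\|H(W(A_1))-H(b)\|\le1/4$. Also $\|\dd A_1\|\le1/10+1/4$, which proves (b). \qed

\subsection{Proof of Lemma~\ref{lm:reg}}\label{app:reg}

\emph{The region $Q\le1$.}
Between steps, the decoding fixes the inactive blocks, and the decoded active blocks depend only on the active blocks of $y$. Split $Q=Q_{\rm act}+Q_{\rm in}$ accordingly.

By induction, the active part of $y$ has norm at most $6$ on $\{Q_{\rm act}\le1\}$. Indeed, during a fold, $Q\le1$ implies $\|A_r\|\le6$ by the induction hypothesis, and $\|B_r\|\le c_0$ by the definition of $Q$. So Lemma~\ref{lm:fold} applies, and the norm after the fold is at most $2$. Adding a signal block raises it to at most $\sqrt{4+25}<6$. Including the inactive blocks and using Lemma~\ref{lm:fold}(a), we get $\|y\|\le C\sqrt k$ on $\{Q\le1\}$ at all times.

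\emph{Folds contract derivatives.}
For a scalar or vector function $\Psi$ of the active blocks, let $\Psi^{(i)}$ be the supremum of the norm of its $i$th derivative on $\{Q_{\rm act}\le1\}$. A completed fold replaces $\Psi$ by $\Psi\circ A_1$. By the chain rule, the three new suprema are at most
\[
\tfrac12\Psi^{(1)},\qquad\tfrac14\Psi^{(2)}+C\Psi^{(1)},\qquad\tfrac18\Psi^{(3)}+C\Psi^{(2)}+C\Psi^{(1)} .
\]
For a small absolute $\mu_0>0$, each fold therefore multiplies
\[
[\Psi]=\Psi^{(1)}+\mu_0\Psi^{(2)}+\mu_0^2\Psi^{(3)}
\]
by at most $3/4$. Activating a signal block does not increase $[\Psi]$. Each step adds a term with $[\cdot]\le C$ to $Q_{\rm act}$, or nothing, and at most two consecutive steps are not folds. Hence $[Q_{\rm act}]\le C$ throughout. Likewise $[\|v_l\|^2]\le C$ for every active $v_l$.

\emph{The scores.}
We claim that at the start of stage $j$, including $j=k+1$, each of the functions
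\[
\Phi_l,\ D_l(s_z)\quad(l\le j),\qquad\qquad\Lambda^{j-l}s_{l,z},\ \clip(s_{l,z})\quad(l<j)
\]
has $[\cdot]\le1/k$. This is trivial for $j=1$. Suppose it holds for $j$. Once $v_j$ is active, $[s_{j,z}]\le C$ and $[\psi_j]\le C$, because $\|M_{j,z}\|\le2$ and $\|v_j\|\le5$.

Up to a permutation of factors, $\Phi_{j+1}=(\Phi_j\otimes\psi_j)^{\otimes\Lambda^3}$. The vector $D_{j+1}(s_z)$ is a tensor product of at most $k$ unit vectors, each a function of one variable $\Lambda^{j+1-l}s_{l,z}$ with bounded derivatives. By the product and chain rules, every function in the list for $j+1$ has $[\cdot]\le m^C$, with $C$ independent of $J$. Choose $J$ so that $(3/4)^Jm^C\le1/k$. The folds of stage $j$ then establish the claim for $j+1$, before the clipping step begins.

\emph{Assembling the bounds.}
At the start of any step, $V_z$ involves at most $k$ clipped scores and $k+1$ vectors $D_l(s_z)$, each with $[\cdot]\le1/k$. It also involves at most one unclipped score, which has $[\cdot]\le C$, and the sum $\epsilon\sum_l\|v_l\|^2$, whose derivatives are bounded. The map $u\mapsto\zeta(\|u\|^2)u$ is bounded with bounded derivatives.

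On $\{Q\le1\}$ we have $\|\nabla Q_{\rm in}\|^2\le CQ_{\rm in}\le C$, and the second and third derivatives of $Q_{\rm in}$ are block diagonal with bounded blocks. Within a step, dependence on $\tau$ enters through one ramp and at most one map $\Theta_r$. This costs a constant factor by Lemma~\ref{lm:fold}(a). Hence $Q$ and $V_z$ have bounded derivatives in $(y,u,\tau)$ on $\{Q\le1\}$.

The ramps are constant near their ends, and $\zeta$ vanishes to all orders at $1$. So $G_z$ is globally $C^3$ with bounded derivatives. The functions $\Omega$ and $\varphi$ are bounded with bounded derivatives, and the remaining claims follow from~\eqref{eq:f}. \qed

\end{document}
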